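# Grandmother Cells from Superposition: A Threshold for Efficient Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier whose logits have rank $d$ needs only $d$ neurons, even when its labels depend on $n\gg d$ sparse latent variables. We prove that an efficient classifier can nevertheless use $n$. Among the minimizers of cross-entropy, we select by mean absolute activity plus weight decay on the readout, allowing any width and any nonlinear encoder. Suppose that $k\lesssim\sqrt d$ latents are active at a time and that their directions are random. Up to logarithmic factors, the outcome is decided by comparing $nk$ with $d^2$. Below this threshold, every global optimum has exactly $n$ live neurons, each equal to one latent up to scale. Above it, only a vanishing fraction of latents have their own neuron, and about $d$ neurons carry a constant share of the signal. The first statement is also a global identifiability theorem for overcomplete $\ell_1$ dictionary learning with an unknown number of atoms.

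## 1 Introduction

Some neurons, in brains and in trained networks, respond to a single concept [1, 2]. Others respond to many, as expected when more concepts than dimensions are stored in superposition [3]. Grandmother cells are the more puzzling kind, because a distributed code could do the same job with far fewer units.

Zhou and Klindt [4] give two identifiability results for these two situations. When the width, the number of latents and the rank of the task coincide, non-negativity and low energy align each neuron with a latent. When sparse latents outnumber the rank, the classifier learns a compressed sensing code, which a separate sparse decoder must unmix.

The first result produces grandmother cells only where they need no extra neurons. The second leaves extra neurons undetermined. Neither answers the original question: *if a compact distributed code solves the task perfectly, when is it optimal to spend one neuron per concept?*

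**Contributions.** **1.** For $nk\lesssim d^2$, we prove that the axis-aligned code is the unique global optimum at every width $m\ge n$, with a stability bound for all other codes (Theorem 4.1). The latents may be signed or non-negative. **2.** We show that this threshold is sharp up to logarithms, and that beyond it the optimum relies on about $d$ neurons (Theorem 4.3). **3.** We show that two common alternatives, quadratic energy and unit-norm decoders, fail in this setting (Proposition 4.4).

## 2 Related Work

**Efficient coding and neuroscience.** The metabolic cost of spiking grows roughly linearly with firing rate [5]. Whittington et al. [6] derive disentanglement from non-negativity with quadratic costs on activity and weights. Dorrell, Latham and Whittington [7] give necessary and sufficient conditions for non-negative affine autoencoders. In these results, as in [4], the recovered latents are affine functions of the signal being encoded. Here they are not, since $n>d$.

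**Sparse coding and sparse autoencoders (SAEs).** Sparse factorizations are unique under an $\ell_0$ constraint [8], and specialized algorithms recover incoherent dictionaries [9]. For overcomplete $\ell_1$ objectives, the classical guarantees concern local minima [10, 11]. The closest global result we know, due to Sun and Huang [12], adds a volume term and prescribes the number of atoms. With unrestricted width, the usual $\ell_1$ objective degenerates to memorizing data directions [13]. Dorrell [14] studies its optima further, and Nelson et al. [15] study the identifiability of modified SAEs.

**Integration and theoretical contribution.** Work on superposition usually fixes a linear encoder and a narrow width, and asks how many features fit [3, 16, 17]. We fix neither and ask which code is cheapest. Several tools are borrowed: rescaling turns two convex penalties into a concave one [18], sign-based certificates come from compressed sensing [19], and decoupling by random splitting is standard [20]. The new step is a certificate adapted to an arbitrary competing readout. Each of its errors is a small multiple of that readout's own defect, which is what makes the conclusion both global and exact.

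## 3 Data Generating Process

We use the discriminative setting of [4]. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\theta=k/n$ and $L=\log n$, with $n\ge3$.

### 3.1 From Sparse Latents to Labels

The support $S$ of $z\in\mathbb R^n$ is a uniformly random $k$-subset. For $i\in S$, set $z_i=\sigma_i\rho_i$. The signs $\sigma_i$ are i.i.d. with any mean $\bar\sigma\in[-1,1]$. The magnitudes $\rho_i>0$ are i.i.d. with mean one. Support, signs and magnitudes are independent. This covers binary, exponential and Laplace amplitudes.

The input is $x=g(z)$ for an invertible map $g$, and
$$p(y\mid z)=\operatorname{softmax}(W^*z).$$
The matrix $W^*$ is centered, $\mathbf 1^\top W^*=0$, and has rank $d\le n$. Identifying its column space isometrically with $\mathbb R^d$, we write it as $A=[a_1,\dots,a_n]$. Let $A_I$ denote the columns indexed by $I$.

**Assumption 3.1 (Regular teacher).** The $a_i$ are unit vectors, and for a constant $C_1\ge1$,
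$$\|A\|^2\le C_1\frac nd,\qquad \|A_I^\top A_I-\mathrm{Id}\|\le C_1\sqrt{\frac{|I|L}{d}}\quad\text{whenever }|I|\le \frac dL .$$

In the range of our theorems, a Gaussian matrix with normalized columns satisfies this with an absolute $C_1$ and probability $1-O(1/n)$ (Supplement A.1).

### 3.2 Codes and Their Cost

A *code* of width $m$ consists of a readout $U=[u_1,\dots,u_m]$ and an arbitrary measurable representation $h(z)=f(g(z))\in\mathbb R^m$. It is *exact* if $\operatorname{softmax}(Uh(z))=p(\cdot\mid z)$ almost surely. For $m\ge d$, the exact codes are precisely the global minimizers of cross-entropy.

As in [4], we select among these by efficiency. Our criterion is weight decay plus mean absolute activity, $\lambda_1\|U\|_F^2+\lambda_2\mathbb E\|h\|_1$. Replacing $(U,h)$ by $(tU,h/t)$ shows that the positive weights $\lambda_1,\lambda_2$ only set a global scale. We therefore use
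$$F(U,h)=\|U\|_F^2+\frac2\theta\,\mathbb E\|h(z)\|_1 .$$

A *signed assignment* is a matrix $\Pi$ whose $n$ columns are distinct coordinate vectors, each multiplied by a sign. The *axis-aligned code* $h=\Pi z$, $U=W^*\Pi^\top$ is exact and has $F=3n$. After padding $U$ with $n$ zero columns, define
$$\operatorname{dist}(U)=\min_\Pi\|U-W^*\Pi^\top\|_F .$$

## 4 Theory

After optimizing its scale, neuron $j$ costs
$$3\bigl(|u_j|\,\mathbb E|h_j|/\theta\bigr)^{2/3}.\tag{1}$$
Sparse codes save activity, while the concave exponent rewards using few neurons. The following results determine which effect wins.

### 4.1 The Sparse Phase

**Theorem 4.1 (Efficiency undoes superposition).** Under Assumption 3.1 there is $c>0$, depending only on $C_1$, with the following property. Suppose
$$k\le \frac{c\sqrt d}{L^2},\qquad nk\le \frac{c\,d^2}{L^3}.$$
Then every exact code, of any width, satisfies
$$F(U,h)\ \ge\ 3n+10^{-5}\operatorname{dist}(U)^2 .$$
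At every width $m\ge n$, the minimizers of $F$ among exact codes are precisely
$$h(z)=\Pi z\ \text{ almost surely},\qquad U=W^*\Pi^\top,$$
where $\Pi$ is a signed assignment.

Proof in Supplement A.3.

Up to scale, the objective does not depend on $n$ or $k$, yet its optimum silences exactly $m-n$ neurons. If $z\ge0$, imposing $h\ge0$ merely fixes the signs. Since exactness reduces to $Uh=Az$, the theorem also applies to dictionary learning from the signals $Az$.

The conclusion persists in the limit of a weak penalty.

**Corollary 4.2 (Penalized training).** In the setting of Theorem 4.1, fix $m\ge n$. Suppose $(U_\lambda,h_\lambda)$ does at least as well as the axis-aligned code on cross-entropy plus $\lambda F$. Then $\operatorname{dist}(U_\lambda)\to0$ as $\lambda\downarrow0$.

> **TL;DR:** The task needs only $d$ neurons, but the cheapest solution has one neuron per latent, for up to nearly $d^2/k$ latents. The optimal layer is its own sparse autoencoder.

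### 4.2 The Compact Phase

Call neuron $j$ a *grandmother cell* for latent $i$ if it approximately supplies that latent's contribution to the logits:
$$\mathbb E|u_jh_j-a_iz_i|\le\tfrac12\,\mathbb E|a_iz_i| .$$

**Theorem 4.3 (Sharpness).** Let Assumption 3.1 hold and let $\chi=\mathbb E\rho_1^2<\infty$. There are $c,C>0$, depending only on $C_1$, with the following property. Suppose
$$k\le \frac{c\sqrt d}{L^2},\qquad nk\ge C\chi d^2L^2,\qquad\text{and put }\ \tau=\Bigl(\frac{4\chi d^2}{nk}\Bigr)^{1/3}.$$
Then some exact non-negative code of width $2d$ has $F\le3\tau n$. Every exact code with $F\le3\tau n$, and hence every minimizer at width $m\ge2d$, has two properties:

1. At most $2\tau n$ latents have a grandmother cell.
2. Silencing some set of at most $C\chi dL^3$ neurons changes the centered logits by at least $c\sqrt k$ in expected norm.

Proof in Supplement A.4.

For comparison, the full centered logit vector has expected norm at most $\sqrt{2\chi k}$. Silencing $r$ neurons of the axis-aligned code changes it by at most $\sqrt{2\chi k\,r/n}$.

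> **TL;DR:** Beyond about $d^2/k$ latents, dedicated neurons become too expensive. A small group of shared neurons takes over a constant share of the signal.

### 4.3 Why These Two Costs

**Proposition 4.4.** Assume $\chi<\infty$ and $\|A_I\|^2\le2$ for $|I|\le k$. Among exact codes:

1. If $n>4d$, no rescaling of the axis-aligned code minimizes $\|U\|_F^2+\theta^{-1}\mathbb E|h|^2$.
2. If $k>2\chi$ and the width is large enough, the axis-aligned code does not minimize $\mathbb E\|h\|_1$ subject to $|u_j|\le1$.

Proof in Supplement A.4.

> **TL;DR:** Quadratic energy favors too few neurons, and unit-norm decoders favor too many. Linear energy with weight decay finds the true number.

### 4.4 Summary

For $k\lesssim\sqrt d$, ignoring logarithms:

| | $nk\ll d^2$ | $nk\gg d^2$ |
|---|---|---|
| Optimal cost | exactly $3n$ | $O\bigl((d^2n^2/k)^{1/3}\bigr)$ |
| Latents with a grandmother cell | all | a vanishing fraction |
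| Signal | shared equally by $n$ neurons | a constant share in about $d$ neurons |

## 5 Limitations

**Range.** We require $k\lesssim\sqrt d$, and a factor of order $L^5$ separates the two theorems. The constants are not optimized. Theorem 4.3 constrains the optimum but does not identify it.

**Homogeneity.** All latents have the same frequency and strength. With unequal frequencies the two kinds of neuron may coexist, which we do not prove.

**Optimization.** These are statements about population optima. We do not show that gradient descent finds them, and we report no experiments.

**Encoder cost.** As in [4], computing $h$ from $x$ is free.

## 6 Discussion

The two identifiabilities of [4] can hold in the same layer. The part of the representation visible to the classifier is a compressed sensing code. Efficiency then determines the remaining part, and below the threshold it completes the compressed code to the latents themselves. Any two optimal networks of sufficient width therefore have the same live neurons, even when their widths and input maps differ.

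For SAEs, the theorem suggests replacing the norm constraint on the decoder by weight decay. In our model this removes feature splitting and composite features from the global optimum, however wide the dictionary is.

# Supplement

## A Proofs

### A.1 Assumptions and Conventions

**Random teachers.** A $d\times s$ matrix with i.i.d. $N(0,1/d)$ entries has norm at most $1+\sqrt{s/d}+t$. For $s\le d$, its least singular value is at least $1-\sqrt{s/d}-t$. Each bound fails with probability at most $e^{-dt^2/2}$ (see [20, §7.3]). Apply the first bound to the whole matrix with $t=\sqrt{n/d}$. Apply both to every set of $s\le d/L$ columns with $t=3\sqrt{sL/d}$, and take a union bound. The case $s=1$ puts all column norms within $1\pm4\sqrt{L/d}$. Normalizing therefore gives Assumption 3.1.

**Reduction to $\mathbb R^d$.** Exactness means $Uh-W^*z\in\operatorname{span}(\mathbf 1)$. Project $U$ onto the column space of $W^*$, which is orthogonal to $\mathbf 1$. This lowers $F$ and $\operatorname{dist}^2$ by the same amount, and it preserves grandmother cells. We may thus assume that $u_j\in\mathbb R^d$ and $Uh=Az$. We also assume $F<\infty$.

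**Constants.** Put $\Lambda=\|A\|^2\ge1$ and $\gamma=10^{-3}$. Choose a small absolute constant $\varepsilon$, then $c_0$ small in terms of $\varepsilon$, and finally $c$. Put $\kappa=\varepsilon/L$. In A.2 and A.3, $C$ denotes absolute constants independent of these choices. The hypotheses of Theorem 4.1 give:

- **(R1)** $\theta\Lambda^2L\le c_0$.
- **(R2)** $k\theta\Lambda L^4\le c_0$. In particular, $1/n\le\theta\le c_0$.
- **(R3)** $\|A_I^\top A_I-\mathrm{Id}\|\le c_0/(\sqrt kL)$ for $|I|\le2k$. In particular, $|\langle a_i,a_l\rangle|\le\gamma\kappa/10$ for $i\ne l$.
- **(R4)** $\|A_I\|^2\le1+\gamma/10$ for $|I|\le\Lambda L^2/c_0$.

Properties (R2) and (R3) use only the bound on $k$.

### A.2 General Lemmas

Let $\theta'=(k-1)/(n-1)\le\theta$ and $\beta=\theta'\bar\sigma/(1-\theta')$, so that $|\beta|\le2\theta$. Define
$$\psi_i=\sigma_i\quad(i\in S),\qquad \psi_i=-\beta\quad(i\notin S).$$

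**Lemma A.1 (Test variables).** Let $x\in\mathbb R^n$ be deterministic.

(a) $\mathbb E[z_i\psi_l]=\theta\,\mathbf 1_{i=l}$.

(b) With probability at least $1-n^{-10}$,
$$|\langle x,\psi\rangle|+|x_S|\le C\bigl(\sqrt{\theta L}\,|x|+L\|x\|_\infty\bigr).$$

(c) If $x_l=0$, then $\mathbb E[\langle x,\psi\rangle^2\mid l\in S]\le C\theta|x|^2$.

*Proof.* (a) For $l\ne i$, given $i\in S$ and $z_i$, the mean of $\psi_l$ is $\theta'\bar\sigma-(1-\theta')\beta=0$. Also $z_i\psi_i=|z_i|$.

(b) We have $\langle x,\psi\rangle=\sum_{i\in S}x_i(\sigma_i+\beta)-\beta\sum_ix_i$. Since $\mathbb E\psi_i=\bar\sigma/n$, its mean is at most $\sqrt\theta|x|$ in absolute value. For positive numbers $\varphi_i$, Maclaurin's inequality gives $\mathbb E\prod_{i\in S}\varphi_i\le(n^{-1}\sum_i\varphi_i)^k$. The moment generating functions of $\sum_{i\in S}x_i(\sigma_i+\beta)$ and $\sum_{i\in S}x_i^2$ are therefore bounded by those for sampling with replacement. Bernstein's inequality gives the claim.

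(c) Given $l\in S$, the other $\psi_i$ are exchangeable and centered, with variance at most $C\theta$. Their common covariance is nonpositive, since it equals $(\bar\sigma+\beta)^2$ times that of two support indicators. ∎

**Lemma A.2 (Test vectors).** Assume (R2) and (R3). Let $\Omega$ be an $n\times n$ matrix with $\|\Omega\|\le4$ and at most two nonzero entries per column. Put $Y=A\Omega\psi$ and $\omega=\Omega(\psi\mathbf 1_S)$. Then $\omega$ is $2k$-sparse, and
$$|\omega|\le4\sqrt k,\qquad |Y-A\omega|\le8\sqrt{c_0},\qquad |Y|\le C\sqrt k .$$

*Proof.* We have $|Y-A\omega|\le4\sqrt\Lambda\cdot2\theta\sqrt n=8\sqrt{k\theta\Lambda}$. Now use (R2) and (R3). ∎

**Lemma A.3 (Decoupling).** Let $Q=[q_1,\dots,q_n]$ and $M\subseteq[n]$ satisfy $\langle a_l,q_l\rangle=0$ for $l\in M$. Then
$$\mathbb E\,|A_{S\cap M}^\top Qz|\le16\sqrt{\theta\Lambda}\;\mathbb E|Qz| .$$

*Proof.* Color each element of $S$ red or blue by a fair coin, and let $z'$ be the blue part of $z$. For $l\in S\cap M$, the vanishing diagonal gives
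$$\langle a_l,Qz\rangle=4\,\mathbb E_{\rm coins}\bigl[\mathbf 1_{l\text{ red}}\langle a_l,Qz'\rangle\bigr].$$
Given $z'$ with $t$ blue indices, each other index is red with probability $p=(k-t)/(n-t)\le\theta$. By Jensen's inequality, the left side of the lemma is at most $4\sqrt{\theta\Lambda}\,\mathbb E|Qz'|$. Furthermore,
$$\mathbb E[Qz\mid z']=Qz'+p\bigl(\theta^{-1}\mathbb E[Qz]-\mathbb E[Qz'\mid\text{blue set}]\bigr).$$
Thus $(1-\theta)\mathbb E|Qz'|\le2\mathbb E|Qz|$, which finishes the proof. ∎

### A.3 The Sparse Phase

Fix an exact code. We define a defect $\mathcal D$ of its readout and prove $F\ge3n+\gamma\mathcal D/4$.

**1. Removing heavy neurons.** Call neuron $j$ *heavy* if $|u_j|^2>16\Lambda$, and *light* otherwise. Let $r$ be the number of heavy neurons, and let $P$ project orthogonally onto the span of their readouts. Put
$$v_j=P^\perp u_j,\qquad V=[v_j],\qquad b_{ji}=\langle v_j,a_i\rangle,\qquad I_j=\{i:|b_{ji}|>\kappa\}.$$
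Then $Vh=P^\perp Az$ and $|v_j|\le4\sqrt\Lambda$, and heavy neurons have $v_j=0$. Moreover,
$$|I_j|\le32\Lambda/\kappa^2 .\tag{2}$$
Otherwise (R4), applied to $\lfloor32\Lambda/\kappa^2\rfloor+1$ elements of $I_j$, would contradict $|v_j|^2\le16\Lambda$.

**2. Classifying latents.** Let $t_i=\max_j|b_{ji}|$. Say that neuron $j$ *owns* latent $i$ if $|b_{ji}|\in[0.9,1.1]$ and $|b_{j'i}|\le0.1$ for all $j'\ne j$. A latent is:

- *matched* if it has an owner that owns no other latent;
- *shared* if its owner also owns another latent;
- *loose* if it has no owner.

Let $M$ be the set of matched latents. Give the owner of $l\in M$ the label $l$, and give the other neurons labels outside $[n]$. Flip the sign of $(u_l,h_l)$ if necessary, so that
$$v_l=t_la_l+e_l,\qquad e_l\perp a_l .$$
Put $D_l=|u_l|^2-t_l^2=|Pu_l|^2+|e_l|^2$ for $l\in M$, and $D_j=|u_j|^2$ for the other neurons. Define
$$\mathcal D=\sum_jD_j+\sum_{l\in M}(t_l-1)^2+(n-|M|).$$
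Assigning unmatched latents to zero columns shows that $\operatorname{dist}(U)^2\le3\mathcal D$. Also $16r\Lambda\le\mathcal D$.

Every neuron satisfies
$$\sum_{i\in I_j\setminus\{j\}}b_{ji}^2\le(1+\gamma/2)D_j .\tag{3}$$
For $j\notin M$, this follows from (2) and (R4). For $j\in M$ and $i\in I_j\setminus\{j\}$, (R3) gives $|\langle e_j,a_i\rangle|\ge(1-0.11\gamma)|b_{ji}|$. Applying (R4) to $e_j$ then gives (3).

**3. A certificate adapted to the readout.** Let $\pi$ cyclically permute each group of shared latents with a common owner. Define
$$
y_i=\begin{cases}
a_i/t_i, & i\text{ matched},\\
2\bigl(a_i-\operatorname{sign}(b_{ji}b_{j\pi(i)})\,a_{\pi(i)}\bigr), & i\text{ shared, with owner }j,\\
(1-\gamma)\,a_i/\max(t_i,\tfrac12), & i\text{ loose}.
\end{cases}
$$
Then $[y_i]=A\Omega$, with $\Omega$ as in Lemma A.2. By the definition of ownership,
$$\langle v_l,y_l\rangle=1\quad(l\in M),\qquad |\langle v_j,y_i\rangle|\le1-\gamma\quad\text{for all other pairs}.\tag{4}$$
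We claim that
$$\|U\|_F^2+2\sum_i\langle y_i,P^\perp a_i\rangle\ \ge\ 3n+\tfrac\gamma2\mathcal D.\tag{5}$$

Write $\|U\|_F^2=\sum_{l\in M}t_l^2+\sum_jD_j$, and reserve $\gamma D_j/2$ from each neuron. Since $2|\sum_i\langle y_i,Pa_i\rangle|\le8r\Lambda$, the remainder from the heavy neurons pays for removing $P^\perp$. By (3), the remainder from the light neurons is at least $(1-\gamma)\sum_{i\text{ loose}}s_i$, where $s_i=\sum_{j:i\in I_j}b_{ji}^2$.

We now account for each latent, using $t^2+2/t\ge3+(t-1)^2$ for $t>0$.

- A matched latent contributes $t_i^2+2/t_i\ge3+(t_i-1)^2$.
- A shared latent contributes $2\langle y_i,a_i\rangle\ge3+\gamma$, by (R3).
- A loose latent contributes $(1-\gamma)\bigl(s_i+2/\max(t_i,\frac12)\bigr)$. If $t_i\le\frac12$, the second factor is at least $4$. Otherwise either $|t_i-1|>0.1$, or a second neuron has overlap above $0.1$. In both cases that factor is at least $3.01$, so the contribution is at least $3+\gamma$.

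This proves (5).

**4. The certificate fails only in proportion to the defect.** Let $Y=\sum_iy_i\psi_i$ and $T=S\cap M$. Put
$$\Xi=\sum_{l\in T}\Bigl(\langle e_l,Y\rangle^2+|A_T^\top e_l|^2+\theta\Lambda|e_l|^2\Bigr).$$
Let $\mathcal G$ be the event that $\Xi\le\varepsilon^2$ and that
$$|\langle v_j,Y\rangle|\le1-\gamma/2,\qquad |A_T^\top v_j|\le1\qquad\text{for all neurons }j\notin T.\tag{6}$$
This event is independent of the magnitudes $\rho_i$. We claim that
$$\mathbb P(\mathcal G^c)\le\varepsilon\mathcal D/n,\qquad\text{equivalently}\qquad k\,\mathbb P(\mathcal G^c)\le\varepsilon\theta\mathcal D.\tag{7}$$

Since $e_l$ is orthogonal to $a_l$ and $y_l$, Lemma A.1(c) and (R2) give
$$\mathbb E\,\Xi\le C\theta^2\Lambda\mathcal D\le Cc_0\mathcal D/n.$$
Hence $\mathbb P(\Xi>\varepsilon^2)\le\varepsilon\mathcal D/(3n)$. For (6) we distinguish two cases.

*Case $\mathcal D<n^{-4}$.* All latents are matched, $|e_l|\le n^{-2}$, and the other neurons have $|v_j|\le n^{-2}$. For $j\in M\setminus S$, Lemma A.2 and (R3) give $|\langle a_j,Y\rangle|\le C\sqrt{c_0}$ and $|A_S^\top a_j|\le c_0$. Thus (6) always holds.

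*Case $\mathcal D\ge n^{-4}$.* Put $J_j=I_j\cup\pi^{-1}(I_j)$. By (2) and (3), $|J_j|\le64\Lambda/\kappa^2$ and $|J_j|-1\le4D_j/\kappa^2$. The probability that some $J_j$ contains two active latents is therefore at most
$$\theta^2\sum_j|J_j|(|J_j|-1)\le \frac{C\theta^2\Lambda\mathcal D}{\kappa^4}\le \frac{Cc_0}{\varepsilon^4}\frac{\mathcal D}n\le\frac{\varepsilon\mathcal D}{3n}.$$
Suppose this does not happen, and let $j\notin T$. By (4) and (R2), the indices in $J_j$ contribute at most $1-\gamma+2\theta|J_j|\le1-\gamma+\varepsilon$ to $|\langle v_j,Y\rangle|$. They contribute at most $0.1$ to $|A_T^\top v_j|$.

Outside $J_j$, the vectors $(\langle v_j,y_i\rangle)_i$ and $(b_{ji})_i$ have entries at most $4\kappa$ in absolute value and norm at most $16\Lambda$. By Lemma A.1(b) and (R1), they contribute at most $C(\sqrt{c_0}+\varepsilon)$, except with probability $2n^{-10}$. This gives (6) for neuron $j$.

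Since $|Y|\le C\sqrt k$, neurons with $|v_j|\le1/(2C\sqrt k)$ satisfy (6) automatically. Since $\|V\|_F^2\le2n+\mathcal D$, there are at most $Ck(2n+\mathcal D)$ others. A union bound over them costs at most $C\mathcal Dn^{-4}\le\varepsilon\mathcal D/(3n)$. This proves (7).

For $l\in T$, let $\Delta_l=\langle v_l,Y\rangle-\sigma_l$. On $\mathcal G$,
$$|\Delta|\le2\varepsilon,\qquad \|(A_T^\top V_T)^{-1}\|\le2,\qquad \sqrt{\theta\Lambda}\,\|V_T\|\le2\varepsilon.\tag{8}$$
For the first bound, note that $\omega_l=\sigma_l/t_l$ in Lemma A.2, so
$$\Delta_l=t_l\bigl((A^\top A-\mathrm{Id})\omega\bigr)_l+t_l\langle a_l,Y-A\omega\rangle+\langle e_l,Y\rangle .$$
Over $l\in T$, the first two terms have norm at most $C\sqrt{c_0}$, and the last has norm at most $\varepsilon$. The other two bounds follow from $v_l=t_la_l+e_l$, (R2), (R3) and $\Xi\le\varepsilon^2$.

**5. Subtracting the matched part.** Put $\alpha_l=|P^\perp a_l|^2/t_l\le2$ for $l\in M$. Define
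$$
\eta_j=\begin{cases}h_j-\alpha_jz_j,&j\in M,\\ h_j,&\text{otherwise},\end{cases}
\qquad
q_i=\begin{cases}P^\perp a_i-\alpha_iv_i,&i\in M,\\ P^\perp a_i,&\text{otherwise}.\end{cases}
$$
Then $V\eta=Qz$, and $\langle a_l,q_l\rangle=0$ for $l\in M$. We have $|q_l|\le2|Pa_l|+2|e_l|$ on $M$ and $|q_i|\le1$ elsewhere. Since $\|PA\|_F^2\le r\Lambda$, it follows that $\|Q\|_F^2\le C\mathcal D$.

Define
$$B=\|h\|_1-\sum_{l\in M}\alpha_l|z_l|-\langle Y,Qz\rangle .$$
Lemma A.1(a) gives $\mathbb EB=\mathbb E\|h\|_1-\theta\sum_i\langle y_i,P^\perp a_i\rangle$. By (5),
$$F\ge3n+\tfrac\gamma2\mathcal D+\tfrac2\theta\,\mathbb EB.\tag{9}$$

**6. Stray activity pays for interference.** Let
$$H=\sum_{j\notin T}|h_j|,\qquad \bar H=\mathbb E[H\mathbf 1_{\mathcal G}],\qquad N=|A_T^\top Qz|.$$
Note that $\eta_j=h_j$ for $j\notin T$. On $\mathcal G$, multiplying $V\eta=Qz$ by $A_T^\top$ and using (6) and (8) gives $|\eta_T|\le2(N+H)$.

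For $l\in T$ we have $|h_l|-\alpha_l|z_l|\ge\sigma_l\eta_l$. Expanding $\langle Y,Qz\rangle=\sum_j\eta_j\langle v_j,Y\rangle$, we obtain on $\mathcal G$
$$B\ge\tfrac\gamma2H-|\Delta|\,|\eta_T|\ge(\tfrac\gamma2-4\varepsilon)H-4\varepsilon N.\tag{10}$$

We next bound $\mathbb EN$ in terms of itself. On $\mathcal G$, (R1) and (8) give
$$\sqrt{\theta\Lambda}\,|Qz|\le\sqrt{\theta\Lambda}\bigl(4\sqrt\Lambda H+\|V_T\|\,|\eta_T|\bigr)\le5\varepsilon(N+H).$$
Off $\mathcal G$, average over the magnitudes and use $|q_i|\le1+|q_i|^2$:
$$\mathbb E[|Qz|\mathbf 1_{\mathcal G^c}]\le k\,\mathbb P(\mathcal G^c)+\theta\|Q\|_F^2\le C\theta\mathcal D.$$
Since $\sqrt{\theta\Lambda}\le\varepsilon$, Lemma A.3 yields $\mathbb EN\le C\varepsilon(\mathbb EN+\bar H+\theta\mathcal D)$. As $\mathbb EN$ is finite and $\varepsilon$ is small, $\mathbb EN\le\bar H+\theta\mathcal D$. Thus (10) gives
$$\mathbb E[B\mathbf 1_{\mathcal G}]\ge(\tfrac\gamma2-8\varepsilon)\bar H-4\varepsilon\theta\mathcal D.\tag{11}$$

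It remains to bound $B$ off $\mathcal G$. Let $X_i=\sum_{l\ne i}\langle y_l,q_i\rangle\psi_l$. Since $|\langle y_i,q_i\rangle|\le4$, we always have
$$B\ge-\sum_{i\in S}\rho_i(6+|X_i|)\ge-\sum_{i\in S}\rho_i(7+X_i^2).$$
By (7) and Lemma A.1(c),
$$\mathbb E[B\mathbf 1_{\mathcal G^c}]\ge-7k\,\mathbb P(\mathcal G^c)-C\theta^2\Lambda\|Q\|_F^2\ge-C\varepsilon\theta\mathcal D.\tag{12}$$

**7. Conclusion.** Combining (9), (11) and (12), with $\varepsilon$ small, gives
$$F\ge3n+\tfrac\gamma4\bigl(\mathcal D+\bar H/\theta\bigr).$$
Since $\operatorname{dist}(U)^2\le3\mathcal D$, this proves the inequality of Theorem 4.1.

Axis-aligned codes attain $3n$. Conversely, if $F=3n$, then $\mathcal D=\bar H=0$. Every latent is matched with $u_l=a_l$, and all other readouts vanish. By (7), $\mathcal G$ holds almost surely, so $h$ vanishes outside $S$. Finally, $A_Sh_S=A_Sz_S$ and (R3) give $h_S=z_S$. ∎

**Proof of Corollary 4.2.** The hypothesis gives $F(U_\lambda,h_\lambda)\le3n$ and an expected KL divergence of at most $3n\lambda$. Take any sequence $\lambda\to0$. Along a subsequence, $U_\lambda\to U$, and by Pinsker's inequality the centered logits converge almost surely to $W^*z$.

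By Fatou's lemma, $\liminf\|h_\lambda(z)\|_1$ is almost surely finite. Every limit point of $h_\lambda(z)$ fits $p(\cdot\mid z)$ exactly with readout $U$. Let $h(z)$ be a measurable choice of exact fit with least $\ell_1$ norm. Then $\|h(z)\|_1\le\liminf\|h_\lambda(z)\|_1$, so Fatou's lemma gives $F(U,h)\le3n$. Theorem 4.1 gives $\operatorname{dist}(U)=0$. ∎

### A.4 The Compact Phase and Other Costs

**Proof of Theorem 4.3.**

**1. A compact code.** Take $U=t[\mathrm{Id},-\mathrm{Id}]$ and $h=((Az)_+,(-Az)_+)/t$. By (R3), $\mathbb E|Az|^2\le2\chi k$. Hence
$$F\le2dt^2+\frac{2\sqrt{2\chi dk}}{\theta t}.$$
The minimum of the right side over $t>0$ is $3\tau n$.

**2. Few grandmother cells.** A grandmother cell has $|u_j|\,\mathbb E|h_j|\ge\theta/2$, so by (1) it costs at least $3\cdot2^{-2/3}>3/2$. One neuron cannot serve two latents, because $\mathbb E|a_iz_i-a_lz_l|\ge2\theta(1-\theta')>\theta$. This proves the first property.

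**3. Few neurons carry the signal.** Put $v_j=6\tau u_j$, so that $\sum_j|v_j|^2\le108\tau^3n=432\chi d^2/k$. Call neuron $j$ *strong* if $|v_j|^2>c_1d/(kL^3)$, and *weak* otherwise. Here $c_1$ is small in terms of $\varepsilon$ and $C_1$. There are at most $C\chi dL^3$ strong neurons.

For weak $j$, let $I_j=\{i:|\langle v_j,a_i\rangle|>\kappa\}$. Assumption 3.1 gives $\|A_I\|^2\le2$ for $|I|\le d/(C_1^2L)$. The argument for (2) then gives $|I_j|\le2|v_j|^2/\kappa^2$. By the lower bound on $nk$, the union $J$ of these sets has size at most $n/4$.

Let $Y=\sum_{i\notin J}a_i\psi_i$. Lemmas A.1(a) and A.2 give $\mathbb E\langle Y,Az\rangle\ge3k/4$ and $|Y|\le C\sqrt k$. Let $\mathcal G$ be the event that $|\langle v_j,Y\rangle|\le1$ for all weak $j$. At most $Ckn$ weak neurons are large enough to violate this. Since $\theta\Lambda\le C_1k/d$, Lemma A.1(b) shows that each does so with probability at most $n^{-10}$. Thus $\mathbb P(\mathcal G^c)\le Cn^{-8}$.

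Let $s=\sum_{j\text{ strong}}u_jh_j$. Since $\mathbb E\|h\|_1\le\theta F/2\le3\tau k/2$,
$$\mathbb E[\langle Y,s\rangle\mathbf 1_{\mathcal G}]\ge\frac{3k}4-Ck^{3/2}n^{-8}-\frac{\mathbb E\|h\|_1}{6\tau}\ge\frac k4.$$
Dividing by the bound on $|Y|$ gives $\mathbb E|s|\ge c\sqrt k$. ∎

**Proof of Proposition 4.4.** Under quadratic energy, a neuron at its best scale costs $2|u_j|(\mathbb Eh_j^2/\theta)^{1/2}$. The axis-aligned code therefore costs at least $2n\sqrt\chi$. The compact code above, at its best scale, costs at most $4\sqrt{\chi dn}$. This is smaller when $n>4d$.

For the second claim, let the $u_j$ form increasingly fine nets of the unit sphere. Their convex hulls contain balls of radius tending to one. The least achievable $\mathbb E\|h\|_1$ therefore tends to $\mathbb E|Az|\le\sqrt{2\chi k}$. When $k>2\chi$, this is below the value $k$ of the axis-aligned code. ∎
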